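\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}_{\geq 0}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\Osym}{\calO^{\calS_n}}
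\newcommand{\Oplus}{\calO^{\calS_n}_{+}}
\newcommand{\Osgn}{\calO_{\sgn}}
\newcommand{\Hsgn}{H_{\sgn}}

\title{Uniform $\calC^k$ Approximation and Polynomial Representation of\\
Symmetric and Antisymmetric Functions, One Vector at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganguly, Tran and Sarkar proved that $G$-invariant and antisymmetric functions of $n$ vectors in $\R^d$ are uniform $\calC^k$ limits of polynomials with the same symmetry. A totally symmetric approximant has the Deep Sets form, with embedding dimension $\binom{n+d}{d}$. An antisymmetric approximant is a combination, with symmetric coefficients, of $K$ fixed homogeneous polynomials of degree at most $\binom n2$. We give a short, self-contained proof of this theorem, including the formula and the bounds for the least $K$. The approximation is one convolution. Both representations come from one lemma on removing a vector, whose only input is Newton's identities. No Gr\"obner basis, monomial order or finiteness theorem of commutative algebra is needed.
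\end{abstract}

\section{Introduction}

Many learning problems come with a permutation symmetry. A label attached to a point cloud ignores the order of the points, and a fermionic wave function changes sign when two particles are exchanged. Architectures such as Deep Sets \cite{zaheer} build the symmetry into the model. One then wants to know that the model can still approximate every target, that it can approximate derivatives too, and that the number of features need not grow with the accuracy. Ganguly, Tran and Sarkar \cite{GTS} established all three properties for polynomial models. The purpose of this paper is to give a simpler proof of their result.

\subsection{Background}

Fix $n\geq2$, $d\geq1$ and $k\geq0$, and put $[n]=\{1,\dots,n\}$. For $\bx=(\bx_1,\dots,\bx_n)\in(\R^d)^n$ and $\sigma$ in the symmetric group $\calS_n$, write $\sigma.\bx=(\bx_{\sigma(1)},\dots,\bx_{\sigma(n)})$. For $\ba\in\ZZ^d$, write $\bx_i^{\ba}=x_{i1}^{a_1}\cdots x_{id}^{a_d}$, $|\ba|=a_1+\dots+a_d$ and $\ba!=a_1!\cdots a_d!$.

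\begin{definition}[Symmetry types]
Let $\Omega\subset\R^d$, and let a group $G$ act on $[n]$. We call $f:\Omega^n\to\R$ \emph{$G$-invariant} if $f(\sigma.\bx)=f(\bx)$ for all $\sigma\in G$, and \emph{totally symmetric} if this holds with $G=\calS_n$. We call it \emph{$n$-antisymmetric} if $f(\sigma.\bx)=\sgn(\sigma)f(\bx)$ for all $\sigma\in\calS_n$.
\end{definition}

Let $\calO=\R[\bx_1,\dots,\bx_n]$. Its totally symmetric elements form a ring $\Osym$, and its $n$-antisymmetric elements form an $\Osym$-module $\Osgn$. Let $\Oplus$ consist of the elements of $\Osym$ with zero constant term. A product of two subspaces means the span of the products of their elements.

\begin{definition}[Harmonic polynomials]
Give $\calO$ the inner product $\langle P,Q\rangle=(P(\partial)Q)(0)$. Thus distinct monomials are orthogonal, and the squared norm of a monomial is the product of the factorials of its exponents. The space of \emph{harmonic polynomials} is $H=(\Oplus\calO)^\perp$, and we set $\Hsgn=H\cap\Osgn$.
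\end{definition}

Han et al.\ \cite{han} approximated symmetric and antisymmetric functions uniformly, with a number of features that depends on the target and the accuracy. The proof in \cite{GTS} removes this dependence by passing to polynomials. It quotes Nachbin's density theorem, the generation of $\Osym$ by power sums of degree at most $n$ (see \cite{briand}), and Wallach's description of the antisymmetric polynomials of least degree \cite{wallach}. Most of the work goes into the degree bound $\binom n2$ for the generators of $\Osgn$. That argument, communicated by Wallach, starts from a Gr\"obner basis for $d=1$ and polarizes it.

The degree bound also has a history in the study of the quotient $\calO/\Oplus\calO$. See Haiman \cite[Section~3.2]{haiman94} for $d=2$, and Domokos \cite[Lemma~3.1]{domokos} and Kohls and Sezer \cite[Corollary~14]{KS} for all $d$. The shortest version we know is that of Gonz\'alez and Manosalva \cite[Propositions~2.1 and~3.1]{GM}, who adapt Haiman's argument. To get module generators along this route takes three steps:
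\begin{enumerate}[label=(\roman*),nosep]
\item show that certain polarized complete symmetric polynomials lie in the ideal $\Oplus\calO$;
\item find their leading terms in a lexicographic order, and reduce by them;
\item lift the resulting spanning set from the quotient by the graded Nakayama lemma.
\end{enumerate}
The theorem on power sums is needed in addition, and \cite{GM} also quote it.

\subsection{Our contributions}

We prove the following theorem, which collects the main results of \cite{GTS}. The $\calC^k$ norm is recalled in Section~\ref{sec:notation}.

\begin{theorem}[Approximation and representation]\label{thm:main}
Let $\Omega\subset\R^d$ be compact, let $f:\Omega^n\to\R$ be $\calC^k$, and let $\epsilon>0$.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item If $f$ is $G$-invariant for a group $G$ acting on $[n]$, then $\|f-P\|_{\calC^k}<\epsilon$ for some $G$-invariant polynomial $P$. If $f$ is $n$-antisymmetric, the same holds for some $P\in\Osgn$.

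\item Define $\phi:\R^d\to\R^M$, with $M=\binom{n+d}{d}$, by $\phi(\by)=(\by^{\bs})_{|\bs|\leq n}$. Every totally symmetric polynomial equals $\rho\big(\sum_{i=1}^n\phi(\bx_i)\big)$ for some polynomial $\rho$.

\item The $\Osym$-module $\Osgn$ is finitely generated, and the least number of generators is $K=\dim\Hsgn$. The space $\Hsgn$ has a homogeneous basis $h_1,\dots,h_K$, any such basis generates $\Osgn$, and $\max_l\deg h_l=\binom n2$.

\item Write $n=\binom rd+j$ with $r\geq d$ and $0\leq j<\binom r{d-1}$. Then
\[
\binom{\binom r{d-1}}{j}\leq K\leq\binom{\binom n2+dn}{dn}.
\]
Moreover, $K=1$ when $d=1$, and $K=d$ when $n=2$.
\end{enumerate}
\end{theorem}

By (I)--(III), a totally symmetric or $n$-antisymmetric $f$ lies within $\epsilon$, in the $\calC^k$ norm, of a function
\[
\rho\Big(\sum_{i=1}^n\phi(\bx_i)\Big)
\qquad\text{or}\qquad
\sum_{l=1}^K\rho_l\Big(\sum_{i=1}^n\phi(\bx_i)\Big)\,h_l(\bx),
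\]
respectively. Only the outer polynomials $\rho$ and $\rho_l$ depend on $f$, $\Omega$, $\epsilon$ or $k$.

Our main observation is that steps (i)--(iii) can be dropped. Part (II) follows by induction on the number of vectors from a single inclusion, Lemma~\ref{lem:remove}. Iterating the same inclusion writes every polynomial as a combination of monomials of degree at most $\binom n2$ with symmetric coefficients. So once (II) is proved in this way, the degree bound costs only a few more lines. Harmonic polynomials play no part in constructing the generators, and enter only to determine the least $K$. The proof also sharpens both bounds in (IV).

The ingredients are classical. For $d=1$, adjoining one variable at a time is Artin's argument \cite{artin}. Removing the last vector, lowering its degree and averaging is the idea of Weyl's proof of the fundamental theorem for symmetric functions of vectors \cite[Chapter~II]{weyl}. The monomials that we reach are the known ones of \cite{KS,GM}. The convolution kernel is the radial form of Landau's \cite{landau}. The determinants in our lower bound are those of Garsia and Haiman \cite{GH} when $d=2$; for general $d$ see \cite{wallach} and \cite[Section~13]{ercan}. Our contribution is the shorter route through these ideas to the whole of Theorem~\ref{thm:main}.

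\subsection{Structure of the paper}

Section~\ref{sec:approx} proves (I). Section~\ref{sec:sym} proves the key lemma and (II). Section~\ref{sec:anti} deduces (III) and (IV), and ends with a table of the bounds.

\section{$\calC^k$ approximation by polynomials of the same symmetry}\label{sec:approx}

\subsection{Notation}\label{sec:notation}

Any group acting on $[n]$, in particular a compact Lie group, acts through its image in $\calS_n$. We may therefore assume that $G\subseteq\calS_n$. Given a homomorphism $\chi:G\to\{\pm1\}$, we say that $f$ has \emph{type $\chi$} if $f(\sigma.\bx)=\chi(\sigma)f(\bx)$ for all $\sigma\in G$. The two cases of (I) are $\chi=1$ and $(G,\chi)=(\calS_n,\sgn)$. The average
\[
(\Pi_\chi F)(\bx)=\frac1{|G|}\sum_{\sigma\in G}\chi(\sigma)F(\sigma.\bx)
\]
is a projection onto the functions of type $\chi$. It commutes with multiplication by totally symmetric functions. For $(G,\chi)=(\calS_n,\sgn)$ we denote it by $\Alt$.

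As in \cite{GTS}, a function $f$ on $\Omega^n$ is $\calC^k$ if it is the restriction of a $\calC^k$ function $F$ on an open neighbourhood, and
\[
\|f\|_{\calC^k}=\sum_{|\alpha|\leq k}\max_{\Omega^n}|D^\alpha f|.
\]
Suppose that $f$ has type $\chi$. Multiply $F$ by a smooth cutoff equal to $1$ near $\Omega^n$, and apply $\Pi_\chi$. This gives an extension of $f$ to $\R^{dn}$ that is $\calC^k$, compactly supported and of type $\chi$. The derivatives of $f$ are understood to be those of this extension.

\begin{remark}
This convention loses nothing. If $\Omega$ is the closure of its interior, all extensions have the same derivatives on $\Omega^n$. For other $\Omega$, one might prescribe the derivatives through a given extension $F$. Approximation by polynomials of type $\chi$ is then possible only if each $F(\sigma.\bx)-\chi(\sigma)F(\bx)$ has vanishing derivatives of orders $0,\dots,k$ on $\Omega^n$, since this property passes to $\calC^k$ limits. In that case $F$ and $\Pi_\chi F$ have the same derivatives on $\Omega^n$.
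\end{remark}

\subsection{$\calC^k$ approximation via a radial kernel}

Convolution with a radial kernel commutes with all permutations, so one formula serves every symmetry type.

\begin{proof}[Proof of Theorem~\ref{thm:main}(I)]
Let $F$ be the extension of type $\chi$ just constructed. Choose $L$ so that the open ball $|\bx|<L/2$ contains $\Omega^n$ and the support of $F$. For integers $t\geq1$ put
\[
\kappa_t(\bu)=c_t\,(L^2-|\bu|^2)^t,\qquad
P_t(\bx)=\int_{\R^{dn}}\kappa_t(\bx-\by)F(\by)\,d\by,
\]
where $c_t>0$ is chosen so that $\int_{|\bu|\leq L}\kappa_t=1$. Expanding $\kappa_t$ shows that $P_t$ is a polynomial. The substitution $\by\mapsto\sigma.\by$ preserves distance and volume, so $P_t$ has type $\chi$.

For $|\bx|<L/2$ we have $P_t(\bx)=\int_{|\bu|\leq L}\kappa_t(\bu)F(\bx-\bu)\,d\bu$. Differentiate under the integral. For $|\alpha|\leq k$ and $0<\delta<L$, this gives
\[
|D^\alpha P_t(\bx)-D^\alpha F(\bx)|
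\leq\omega_\alpha(\delta)+2\|D^\alpha F\|_\infty\int_{\delta\leq|\bu|\leq L}\kappa_t,
\]
where $\omega_\alpha$ is the modulus of continuity of the uniformly continuous function $D^\alpha F$. Comparing the last integral with $\int_{|\bu|\leq\delta/2}\kappa_t\leq1$, we get
\[
\int_{\delta\leq|\bu|\leq L}\kappa_t
\leq\Big(\frac{2L}{\delta}\Big)^{dn}\Big(\frac{L^2-\delta^2}{L^2-\delta^2/4}\Big)^t .
\]
Let $t\to\infty$ and then $\delta\to0$. It follows that $\|f-P_t\|_{\calC^k}\to0$.
\end{proof}

The proof applies unchanged to any compact $G$-stable set in place of $\Omega^n$, and to complex-valued $f$.

\section{Representations of the approximating polynomials}

\subsection{Representations of totally symmetric polynomials}\label{sec:sym}

We let the number $m$ of vectors vary. Define the power sums
\[
\eta_{m,\bs}=\bx_1^{\bs}+\dots+\bx_m^{\bs}\qquad(\bs\in\ZZ^d),
\]
and let $B_m$ be the unital $\R$-algebra generated by those with $|\bs|\leq m$. In particular $B_0=\R$, and the elements of $B_m$ are symmetric in $\bx_1,\dots,\bx_m$. For an algebra $B$ of polynomials, $B[\bx_m]$ denotes the algebra generated by $B$ and the $d$ coordinates of $\bx_m$.

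\begin{lemma}[Removing one vector]\label{lem:remove}
For every $m\geq1$,
\[
B_{m-1}[\bx_m]\ \subseteq\ \sum_{|\ba|<m}B_m\,\bx_m^{\ba}.
\]
\end{lemma}

\begin{proof}
Call the right side $W$. Take indeterminates $\bz=(z_1,\dots,z_d)$ and put $y_i=\bz\cdot\bx_i$. For $1\leq q\leq m$,
\[
p_q:=y_1^q+\dots+y_m^q=\sum_{|\bs|=q}\frac{q!}{\bs!}\,\eta_{m,\bs}\,\bz^{\bs}\in B_m[\bz].
\]
By Newton's identities $qe_q=\sum_{l=1}^q(-1)^{l-1}e_{q-l}\,p_l$, with $e_0=1$, the elementary symmetric polynomials $e_1,\dots,e_m$ of $y_1,\dots,y_m$ also lie in $B_m[\bz]$. Expanding $\prod_{i=1}^m(y_m-y_i)=0$ gives
\[
y_m^m=e_1y_m^{m-1}-e_2y_m^{m-2}+\dots+(-1)^{m-1}e_m .
\]
For $|\bb|=m$, the coefficient of $\bz^{\bb}$ on the left is $(m!/\bb!)\,\bx_m^{\bb}$, and the coefficient on the right lies in $W$. So $W$ contains every monomial of degree $m$ in $\bx_m$. Hence the $B_m$-module $W$ is closed under multiplication by the coordinates of $\bx_m$. As $1\in W$, we get $B_m[\bx_m]\subseteq W$. Finally, $\eta_{m-1,\bs}=\eta_{m,\bs}-\bx_m^{\bs}$ shows that $B_{m-1}[\bx_m]\subseteq B_m[\bx_m]$.
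\end{proof}

\begin{proposition}\label{prop:both}
Let $m\geq0$ and $P\in\R[\bx_1,\dots,\bx_m]$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $P$ is symmetric in $\bx_1,\dots,\bx_m$, then $P\in B_m$.
\item In any case, $P$ is a $B_m$-linear combination of the monomials $\bx_1^{\ba_1}\cdots\bx_m^{\ba_m}$ with $|\ba_i|<i$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Regard $P$ as a polynomial in $\bx_m$ with coefficients in $\R[\bx_1,\dots,\bx_{m-1}]$.

(a) The coefficients are symmetric in $\bx_1,\dots,\bx_{m-1}$, so $P\in B_{m-1}[\bx_m]$ by induction. Lemma~\ref{lem:remove} gives $P=\sum_{|\ba|<m}u_{\ba}\bx_m^{\ba}$ with $u_{\ba}\in B_m$. Averaging over $\calS_m$ yields $P=\frac1m\sum_{|\ba|<m}u_{\ba}\eta_{m,\ba}\in B_m$.

(b) By induction, $P$ is a combination of the monomials $\bx_1^{\ba_1}\cdots\bx_{m-1}^{\ba_{m-1}}$ with $|\ba_i|<i$, with coefficients in $B_{m-1}[\bx_m]$. Apply Lemma~\ref{lem:remove} to each of these coefficients.
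\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(II)]
By Proposition~\ref{prop:both}(a), $\Osym=B_n$. The generators of $B_n$ are the $\binom{n+d}{d}$ coordinates of $\sum_i\phi(\bx_i)$.
\end{proof}

\subsection{Representations of $n$-antisymmetric polynomials}\label{sec:anti}

\subsubsection{Finite generation by Slater determinants}

For $A=(\ba_1,\dots,\ba_n)\in(\ZZ^d)^n$, put
\[
\bx^A=\bx_1^{\ba_1}\cdots\bx_n^{\ba_n},\qquad
\Delta_A=\det\big(\bx_l^{\ba_i}\big)_{i,l\in[n]}=n!\,\Alt(\bx^A).
\]
This Slater determinant is homogeneous, and it is nonzero exactly when the $\ba_i$ are distinct. Let $\Lambda$ be the set of tuples $A$ with distinct entries and $|\ba_i|<i$ for all $i$.

\begin{corollary}\label{cor:slater}
The determinants $\Delta_A$ with $A\in\Lambda$ generate $\Osgn$ over $\Osym$. They have degree at most $\binom n2$, and
\begin{equation}\label{eq:upper}
|\Lambda|=\prod_{i=0}^{n-1}\left[\binom{i+d}{d}-i\right]\leq\binom{\binom n2+dn}{dn}.
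\end{equation}
\end{corollary}

\begin{proof}
Write $P\in\Osgn$ as $\sum_Au_A\bx^A$ by Proposition~\ref{prop:both}(b). Applying $\Alt$ gives $P=\frac1{n!}\sum_{A\in\Lambda}u_A\Delta_A$. The degree of each $\Delta_A$ is at most $0+1+\dots+(n-1)=\binom n2$.

To count $\Lambda$, choose the entries in order. There are $\binom{i+d}{d}$ vectors $\ba$ with $|\ba|\leq i$, and exactly $i$ of them have been used when $\ba_{i+1}$ is chosen. The right side of \eqref{eq:upper} counts all monomials of degree at most $\binom n2$ in $dn$ variables, and these include the $\bx^A$ with $A\in\Lambda$.
\end{proof}

At this point we have both approximation formulas, with explicit determinants in place of the $h_l$. It remains to find the least number of generators.

\subsubsection{The minimum number of generators and its bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(III)]
Permutations preserve the inner product, so $\langle P,Q\rangle=\langle P,\Alt Q\rangle$ for $P\in\Osgn$ and $Q\in\calO$. Also $\Alt(\Oplus\calO)=\Oplus\Osgn$. Hence $\Hsgn$ is the orthogonal complement of $\Oplus\Osgn$ in $\Osgn$. The last two spaces are sums of their homogeneous components, which are finite-dimensional, and components of different degrees are orthogonal. Taking complements degree by degree, we see that $\Hsgn$ has a homogeneous basis and that
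\begin{equation}\label{eq:split}
\Osgn=\Hsgn\oplus\Oplus\Osgn .
\end{equation}
By \eqref{eq:split}, each homogeneous $P\in\Osgn$ is an element of $\Hsgn$ plus an $\Osym$-linear combination of homogeneous elements of $\Osgn$ of lower degree. By induction on the degree, any basis of $\Hsgn$ generates $\Osgn$.

Conversely, let $\pi$ be the projection onto $\Hsgn$ in \eqref{eq:split}. It respects the grading, and $\pi(uP)=u(0)\pi(P)$ for $u\in\Osym$. So $\pi$ maps every generating set of $\Osgn$ to a spanning set of $\Hsgn$, which proves that $K=\dim\Hsgn$. For the generating set of Corollary~\ref{cor:slater}, this shows that $K\leq|\Lambda|$ and that no degree in $\Hsgn$ exceeds $\binom n2$. The next lemma shows that this degree occurs.
\end{proof}

Call $E\subset\ZZ^d$ a \emph{lower set} if $\ba+\bs\in E$ implies $\ba\in E$, for all $\ba,\bs\in\ZZ^d$. For any $n$-element set $E\subset\ZZ^d$, let $\Delta_E$ be the determinant obtained by listing $E$ in some order. Let $\lambda$ be the number of $n$-element lower sets, and let $\be_1,\dots,\be_d$ be the unit vectors of $\ZZ^d$.

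\begin{lemma}\label{lem:lower}
The determinants of the $n$-element lower sets are linearly independent elements of $\Hsgn$. One of them has degree $\binom n2$.
\end{lemma}

\begin{proof}
Determinants of different sets share no monomial, so they are orthogonal and hence independent. The $\Delta_A$ span $\Osgn$ over $\R$, and the power sums generate $\Osym$. Therefore $\Oplus\Osgn$ is spanned by the products
\[
\eta_{n,\bs}\,\Delta_A=n!\,\Alt(\eta_{n,\bs}\,\bx^A)
=\sum_{i=1}^n\Delta_{(\ba_1,\dots,\ba_i+\bs,\dots,\ba_n)},
\]
where $\bs\neq0$ and $A$ has distinct entries. The $i$-th tuple on the right contains $\ba_i+\bs$ but not $\ba_i$, so it does not list a lower set. Thus, for a lower set $E$, the determinant $\Delta_E$ is orthogonal to $\Oplus\Osgn$ and lies in $\Hsgn$. The lower set $\{0,\be_1,\dots,(n-1)\be_1\}$ gives degree $\binom n2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(IV)]
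We have shown that
\begin{equation}\label{eq:sandwich}
\lambda\leq K\leq|\Lambda|.
\end{equation}
The upper bound in (IV) now follows from \eqref{eq:upper}. For the lower bound, take all $\binom rd$ vectors with $|\ba|\leq r-d$, together with any $j$ of the $\binom r{d-1}$ vectors with $|\ba|=r-d+1$. Each choice gives a different $n$-element lower set.

If $d=1$, both ends of \eqref{eq:sandwich} equal $1$, and the generator is the Vandermonde determinant. If $n=2$, both ends equal $d$. The lower sets are then $\{0,\be_l\}$, and the generators are $x_{2l}-x_{1l}$ for $l\in[d]$.
\end{proof}

\begin{remark}
The arguments of this section are valid over $\mathbb{Q}$. By extension of scalars in each degree, (II)--(IV) hold over every field of characteristic zero.
\end{remark}

Table~\ref{tab:bounds} compares \eqref{eq:sandwich} with the bounds of \cite{GTS} for $d=2$. In that case $K$ is the Catalan number $\frac1{n+1}\binom{2n}{n}$, by a theorem of Haiman \cite{haiman02}. This value is quoted in \cite{GTS}; we list it for comparison, and neither use nor reprove it.

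\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
$n$ & Lower bound in (IV) & $\lambda$ & $K$ & $|\Lambda|$ & Upper bound in (IV)\\
\hline
3 & 1 & 3 & 5 & 8 & 84\\
4 & 3 & 5 & 14 & 56 & 3\,003\\
5 & 3 & 7 & 42 & 616 & 184\,756\\
6 & 1 & 11 & 132 & 9\,856 & 17\,383\,860\\
\hline
\end{tabular}
\caption{The least number $K$ of generators and its bounds, for $d=2$.}
\label{tab:bounds}
\end{table}

\end{document}
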